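# Deterministic Policy Gradient with a Linear Critic: The Optimal Sample Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiong et al. [2022] proved that deterministic policy gradient (DPG) with a linear temporal difference (TD) critic reduces the expected squared gradient norm to $\epsilon$, up to a system error, with $\mathcal O(\epsilon^{-2})$ samples. We determine the optimal exponent for this task. If the reward and the transition kernel are $\beta$-Hölder in the action, a replay-based DPG algorithm needs only $\tilde{\mathcal O}(\epsilon^{-3/2-1/(2\beta)})$ transitions. This is $\tilde{\mathcal O}(\epsilon^{-7/4})$ for $\beta=2$ and $\tilde{\mathcal O}(\epsilon^{-3/2})$ for analytic models. The policy and the objective need no higher-order smoothness, the features may be discontinuous, and $\beta$ need not be known. For a critic trained with fixed Gaussian exploration, we obtain $\tilde{\mathcal O}(\epsilon^{-3/2})$ with no added smoothness. We prove that no algorithm has a smaller exponent in any of these settings, even when the dimension, the number of states and the problem constants do not depend on $\epsilon$.

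## 1 INTRODUCTION

Many reinforcement learning problems have continuous actions and call for a deterministic controller. The DPG method of Silver et al. [2014] trains such a controller by following a gradient supplied by a learned critic. It underlies widely used algorithms such as DDPG [Lillicrap et al., 2016].

Xiong et al. [2022] gave its first finite-sample guarantee. Their algorithm takes $\mathcal O(1/\epsilon)$ steps and draws $\mathcal O(1/\epsilon)$ fresh samples at each one. To our knowledge, the resulting $\mathcal O(\epsilon^{-2})$ bound has been neither improved nor shown to be necessary.

Three obstacles prevent a direct use of faster stochastic optimization methods and their lower bounds. (a) Distinct deterministic policies have singular action distributions, so samples cannot be reweighted from one to another. Adding noise repairs this, but moves the TD fixed point. (b) Extrapolating in the policy parameter requires higher derivatives of the policy and of the features, which may not exist. (c) The standard stochastic lower bounds use a dimension that grows with $1/\epsilon$. Bounded, well-conditioned critic features force the dimension to be bounded.

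*This paper overcomes these obstacles and identifies the best possible exponent of $1/\epsilon$ for DPG with a linear critic.*

### 1.1 MAIN CONTRIBUTION

We propose DPG with extrapolated replay (DPG-XR). When the environment is $\beta$-Hölder in the action, it finds an $\epsilon$-stationary policy, up to the system error, from $\tilde{\mathcal O}(\epsilon^{-3/2-1/(2\beta)})$ transitions (Theorem 1 and Corollary 1). This improves the exponent in Theorem 1 and Corollary 1 of Xiong et al. [2022] for every $\beta>1$, and it can be achieved without knowing $\beta$ (Corollary 2). For their noisy variant, we improve $\mathcal O(\epsilon^{-2})$ to $\tilde{\mathcal O}(\epsilon^{-3/2})$ under their assumptions (Corollary 3).

Theorem 2 shows that all these exponents are optimal. The case $\beta=1$ is the setting of Xiong et al. [2022]. There the exponent $2$ cannot be lowered, so some added assumption is necessary for an improvement with the noise-free critic.

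Theorem 1 also strengthens the earlier result in three ways that apply at $\beta=1$. (a) It uses ordinary episodes, in place of exact draws from the stationary and visitation distributions. (b) It needs no lower bound on the Fisher information of the policy. (c) Its limiting error is smaller by a factor of at least $18$. In exchange, DPG-XR stores a buffer, injects a small amount of action noise, and solves the TD equations at each step.

The proofs rest on two ideas. For the upper bound, we execute noisy actions but evaluate the features at the noise-free action. The TD equations then depend smoothly on the noise level, however irregularly they depend on the policy parameter, and we extrapolate them to zero noise. For the lower bound, we hide a long path in a fixed dimension using nested moving bumps, and encode it in a finite MDP whose critic has no system error.

### 1.2 RELATED WORK

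**Convergence of DPG and its variants:** The closest work is Xiong et al. [2022], whose model and criterion we adopt. Kumar et al. [2020] analyze a critic-free zeroth-order method. Montenegro et al. [2024] learn deterministic policies through stochastic ones under gradient domination. Kallus and Uehara [2020] use kernel weights to estimate values and gradients of deterministic policies.

**Convergence of stochastic PG and actor-critic:** Single-timescale actor-critic reaches stationarity with $\tilde{\mathcal O}(\epsilon^{-2})$ samples [Olshevsky and Gharesifard, 2023, Chen and Zhao, 2023]. Variance-reduced policy gradient (PG) attains $\mathcal O(\epsilon^{-3/2})$ [Shen et al., 2019, Xu et al., 2020]. These results require a stochastic policy with a regular score function. Corollary 3 is their counterpart for the noisy DPG critic.

**Higher-order smoothness:** In our squared-norm convention, Cutkosky and Mehta [2020] obtain the exponent $7/4$ for objectives with a Lipschitz Hessian. He [2024] obtains $3/2+1/(2p)$ for objectives with a Lipschitz $p$-th derivative. Our exponent has the same form, but those theorems do not apply here, since our objective has only a Lipschitz gradient and the critic's direction may be biased and discontinuous. We borrow several classical tools: Richardson extrapolation [see Bach, 2021], Chebyshev extrapolation nodes [Hoel and Levine, 1964], truncated importance weights [Ionides, 2008], sample reuse within a trust region [Schulman et al., 2015], and least-squares TD [Bradtke and Barto, 1996].

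**Lower bounds for stationary points:** The principle that an algorithm must discover a chain one link at a time comes from work such as Carmon et al. [2020] and Arjevani et al. [2023], where the dimension grows with $1/\epsilon$. Low-dimensional lower bounds for exact oracles appear in Vavasis [1993], Bubeck and Mikulincer [2020] and Hollender and Zampetakis [2023]. A recent preprint [arXiv:2612.42959] uses a recursively hidden path in fixed dimension, also for exact oracles. We share the hidden-path principle. Our construction must additionally handle noisy observations, every smoothness order, and an objective bounded on both sides.

## 2 PRELIMINARY

### 2.1 PROBLEM SETUP

An MDP has a measurable state space $\mathcal S$, action space $\mathbb R^m$, kernel $P$, reward $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial law $p_0$. All maps are jointly measurable. A deterministic policy $\mu_\theta$, $\theta\in\mathbb R^d$, induces a state kernel $P_\theta$ with stationary law $d_\theta$. We normalize the objective and the visitation measure as

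$$J(\theta)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\mu_\theta(s_t))\in[0,1],\qquad \nu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^tp_0P_\theta^t .$$

Thus $\nu_\theta$ is a probability measure. Our algorithms run finite episodes from $p_0$, and each transition counts as one sample. Norms are Euclidean or operator norms, and $\tilde{\mathcal O}$ hides logarithmic factors.

### 2.2 DETERMINISTIC POLICY GRADIENT WITH A LINEAR CRITIC

Let $\psi_\theta(s)=\nabla_\theta\mu_\theta(s)\in\mathbb R^{d\times m}$ and $\Psi_\theta=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^T]$. The compatibility theorem of Silver et al. [2014] writes $\nabla J(\theta)=\Psi_\theta w^c_\theta$, where $w^c_\theta$ is the least-squares coefficient of $\nabla_aQ^{\mu_\theta}(s,\mu_\theta(s))$ on $\psi_\theta(s)^T$ under $\nu_\theta$.

DPG replaces $w^c_\theta$ by a TD fixed point. Given features $\phi(s,a)\in\mathbb R^d$, put $\phi_\theta(s)=\phi(s,\mu_\theta(s))$. For $s\sim d_\theta$ and $s'\sim P_\theta(s,\cdot)$, define

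$$A_\theta=\mathbb E[\phi_\theta(s)(\gamma\phi_\theta(s')-\phi_\theta(s))^T],\quad b_\theta=\mathbb E[r(s,\mu_\theta(s))\phi_\theta(s)],\quad w^*_\theta=-A_\theta^{-1}b_\theta .$$

The critic's direction and its system error are

$$g(\theta)=\Psi_\theta w^*_\theta,\qquad \bar\kappa=\sup_\theta\|g(\theta)-\nabla J(\theta)\| .$$

Xiong et al. [2022] use $\kappa=\sup_\theta\|w^*_\theta-w^c_\theta\|$. Their guarantee is $\min_t\mathbb E\|\nabla J(\theta_t)\|^2\le\epsilon+c_3\kappa^2$ with $c_3\ge18L_\mu^4$, where $L_\mu$ bounds $\|\psi_\theta\|$. Since $\bar\kappa\le L_\mu^2\kappa$, their error term is at least $18\bar\kappa^2$.

## 3 DPG WITH EXTRAPOLATED REPLAY

### 3.1 ALGORITHM

Fix a noise level $\sigma>0$ and an integer $k\ge1$. For $0\le j\le k$, set

$$\sigma_j=\sigma\,\frac{\cosh(1/k)-\cos(j\pi/k)}{\cosh(1/k)+1},\qquad c_j=\prod_{i\ne j}\frac{\sigma_i}{\sigma_i-\sigma_j},\qquad \bar c=\sum_j|c_j| .$$

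A *buffer at $\bar\theta$* consists of $M$ independent episodes of $H$ transitions. Each episode draws a level $j$ with probability $|c_j|/\bar c$. It then plays $a_h=\mu_{\bar\theta}(s_h)+\sigma_jz_h$ for $0\le h<H$, with independent standard Gaussian vectors $z_h$.

For a target parameter $\vartheta$, the likelihood ratio of an episode is

$$W_\vartheta=\prod_{h<H}\exp\frac{\|a_h-\mu_{\bar\theta}(s_h)\|^2-\|a_h-\mu_\vartheta(s_h)\|^2}{2\sigma_j^2},$$

and its statistic is the triple

$$X_\vartheta=\Big(\phi_\vartheta(s_{H-1})(\gamma\phi_\vartheta(s_H)-\phi_\vartheta(s_{H-1}))^T,\ \ r_{H-1}\phi_\vartheta(s_{H-1}),\ \ (1-\gamma)\sum_{h<H}\gamma^h\psi_\vartheta(s_h)\psi_\vartheta(s_h)^T\Big).$$

The reward $r_{H-1}$ is the observed one, whereas the features use the noise-free action of the target policy. We estimate

$$(\hat A_\vartheta,\hat b_\vartheta,\hat\Psi_\vartheta)=\frac1M\sum_{\text{episodes}}\bar c\,\mathrm{sign}(c_j)\min\{W_\vartheta,e\}\,X_\vartheta,\tag{1}$$

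and put $\hat w(\vartheta)=-\hat A_\vartheta^{-1}\hat b_\vartheta$ and $\hat g(\vartheta)=\hat\Psi_\vartheta\hat w(\vartheta)$. If $\hat A_\vartheta$ is singular, we set $\hat w(\vartheta)=0$.

**Algorithm 1** DPG-XR

1. **Input:** $\theta_0,\epsilon,\sigma,k$ and the parameters in (2).
2. **For** $t=0,1,\dots$, repeat lines 3–6.
3. Let $\vartheta_t$ be a point of the grid $(2\eta/\sqrt d)\mathbb Z^d$ nearest to $\theta_t$.
4. If $t=0$ or $\|\vartheta_t-\bar\theta\|>\rho$, set $\bar\theta=\vartheta_t$ and replace the buffer by a fresh one at $\bar\theta$.
5. Compute $\hat g_t=\hat g(\vartheta_t)$ and set $\theta_{t+1}=\theta_t+\alpha\hat g_t$.
6. If $t+1=T$ or $\alpha\sum_{i\le t}\|\hat g_i\|\ge3/\sqrt\epsilon$, set $\tau=t+1$ and stop.
7. **Output:** $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{\tau-1}$.

### 3.2 TECHNICAL ASSUMPTIONS

**Assumption 1.** *For every $s$, the map $\theta\mapsto\mu_\theta(s)$ is differentiable and $L_\mu$-Lipschitz. The objective $J$ has an $L_J$-Lipschitz gradient.*

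The second part is the conclusion of Lemma 1 of Xiong et al. [2022], so it holds in their setting.

**Assumption 2.** *We have $\|\phi\|\le C_\phi$. For all $\theta$ and $t$, $\|A_\theta^{-1}\|\le1/\lambda$ and $\|p_0P_\theta^t-d_\theta\|_1\le C_0e^{-t/t_{\rm mix}}$.*

These are quantitative forms of the feature and ergodicity conditions of that paper. Its proofs use the same bound on $A_\theta^{-1}$, together with a perturbation theorem for uniformly ergodic chains.

**Assumption 3 (order $\beta\in[1,\infty]$).** *Let $s\in\mathcal S$ and let $v:\mathcal S\to[-1,1]$ be measurable. Both $\varphi(a)=r(s,a)$ and $\varphi(a)=\int v(s')P(ds'|s,a)$ have derivatives of all integer orders $j<\beta$, and for all $a,u\in\mathbb R^m$,*

$$|\nabla^j\varphi(a)[u^j]|\le j!\,(L\|u\|)^j,\qquad \Big|\varphi(a+u)-\sum_{0\le j<\beta}\frac{\nabla^j\varphi(a)[u^j]}{j!}\Big|\le(L\|u\|)^\beta .$$

*For $\beta=\infty$ only the first inequality is required.*

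Order $1$ is Lipschitz continuity in the action, in the total variation sense used in the proofs of Xiong et al. [2022]. Order $2$ follows when $r$ and the log transition density have bounded, Lipschitz action gradients, as assumed by Montenegro et al. [2024]. Order $\infty$ implies every integer order by Taylor's theorem. It holds for $s'=f_0(s)+f_1(s)a+z$ with standard Gaussian $z$, measurable $f_0$, bounded measurable $f_1$, and a reward depending on the state. No continuity in the state is required.

Without loss of generality, $L,L_\mu,L_J,C_\phi,C_0,1/\lambda\ge1$ and $t_{\rm mix}\ge1/(1-\gamma)$.

### 3.3 CONVERGENCE RESULT

Given $\epsilon\in(0,1]$, $\sigma$ and $k$, let $G=2C_\phi^2+L_\mu^2$ and

$$\begin{gathered}
\xi=\frac{\lambda^2\sqrt\epsilon}{144G^3},\quad H=1+\Big\lceil t_{\rm mix}\log\frac{C_0}\xi\Big\rceil,\quad p=1+2\log\frac2\xi,\quad \rho=\frac{\sigma}{5k^2L_\mu\sqrt{Hp}},\\
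\eta=\min\Big\{\frac\rho4,\frac{\sqrt\epsilon}{4L_J}\Big\},\quad \alpha=\frac1{2L_J},\quad T=\Big\lceil\frac{16L_J}\epsilon\Big\rceil,\quad R=1+\frac6{\rho\sqrt\epsilon},\quad \delta=\frac\epsilon{8L_J},\\
M=\Big\lceil\frac{288}{\xi^2}\Big(d\log\big(81(1+\rho\sqrt d/\eta)\big)+\log\frac{6R}\delta\Big)\Big\rceil .
\end{gathered}\tag{2}$$

The first result shows that one buffer serves every grid point in a ball of radius $\rho$. It is proved in Appendix A.

**Lemma 1.** *Let Assumptions 1–3 hold with $\beta<\infty$, and suppose that*

$$k\ge\beta,\qquad \sigma\le\frac{\xi^{1/\beta}}{8HL\sqrt{m+\beta}} .\tag{3}$$

*With probability at least $1-\delta/R$, a buffer at $\bar\theta$ satisfies $\|\hat g(\vartheta)-g(\vartheta)\|\le\sqrt\epsilon/4$ for all grid points $\vartheta$ with $\|\vartheta-\bar\theta\|\le\rho$.*

The main theorem and its corollaries are proved in Appendix B.

**Theorem 1.** *Under the conditions of Lemma 1, DPG-XR uses at most $RMH$ transitions, and*

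$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\min\big\{(\bar\kappa+\sqrt\epsilon)^2,\ \epsilon+2\bar\kappa^2\big\}.$$

**Corollary 1.** *Under Assumptions 1–3 with $\beta<\infty$, the guarantee of Theorem 1 is attained with*

$$\tilde{\mathcal O}\Big(d\,\beta^2LL_\mu\sqrt{m+\beta}\;t_{\rm mix}^{5/2}\,(G^3/\lambda^2)^{2+1/\beta}\;\epsilon^{-\frac32-\frac1{2\beta}}\Big)$$

*transitions. For $\beta=\infty$, it is attained with $\tilde{\mathcal O}(\epsilon^{-3/2})$ transitions.*

The gain comes from reuse. A buffer costs $\tilde{\mathcal O}(1/\epsilon)$ transitions and remains valid over a distance of about $\epsilon^{1/(2\beta)}$, while the actor needs to travel only $\mathcal O(\epsilon^{-1/2})$.

**Corollary 2 (unknown smoothness).** *There is an algorithm that uses at most $N$ transitions, is given neither $\beta$ nor $L$, and has the following property. Under Assumptions 1–3 of any order $\beta\in[1,\infty]$,*

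$$\mathbb E\|\nabla J(\hat\theta)\|^2\le10\bar\kappa^2+\tilde{\mathcal O}\big(N^{-2/(3+1/\beta)}\big).$$

**DPG with noisy sampling.** In the noisy variant of Xiong et al. [2022], the critic is trained under the policy $\mathcal N(\mu_\theta(s),\sigma^2I)$ for a fixed $\sigma>0$, with features evaluated at the executed actions. The actor still uses $\Psi_\theta$. Let $w^*_{\theta,\sigma}$ be this critic's fixed point, and let $\bar\kappa_\sigma=\sup_\theta\|\Psi_\theta w^*_{\theta,\sigma}-\nabla J(\theta)\|$.

**Corollary 3.** *Fix $\sigma>0$. Suppose that Assumption 1 holds, that Assumption 2 holds for the noisy policy, and that $\Psi_\theta\succeq\lambda_\Psi I$ for all $\theta$ and some $\lambda_\Psi>0$. A variant of DPG-XR attains $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon+4\bar\kappa_\sigma^2$ with $\tilde{\mathcal O}(\epsilon^{-3/2})$ transitions.*

### 3.4 PROOF SKETCH OF THEOREM 1

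**Step I: Removing the exploration bias.** Under the noisy target policy, the mean of $X_\vartheta$ is built from products of at most $H$ smoothed transition and reward operators. The features do not depend on the noise level. Hence the mean is within $\tilde{\mathcal O}(\sigma^\beta)$ of a polynomial in the noise level, and the weights $c_j$ evaluate that polynomial at zero.

**Step II: Reusing one buffer.** The ratio $W_\vartheta$ rarely exceeds $e$ when $\|\vartheta-\bar\theta\|\le\rho$. A union bound over the grid allows the actor to choose its next parameter from the same data.

**Step III: Limiting the number of buffers.** Because $J$ is bounded, either stopping condition forces the average squared gradient down to the level of the critic's error. The path-length condition also caps the number of buffers at $R$.

## 4 LOWER BOUND

We now allow any randomized algorithm that knows everything except the transition kernel. One sample may be a transition from any state-action pair, or a draw from the stationary or visitation law of any of the deterministic or noisy policies above. This covers both our sampling model and that of Xiong et al. [2022].

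### 4.1 HARD INSTANCES

Let $f:\mathbb R^d\to\mathbb R$ be smooth with $|f|,\|\nabla f\|\le1/4$. The MDP $\mathcal M(f)$ has $m=d$ and $4d$ states $(o,v)$, where $o\in\{\pm1\}$ and $v\in\{\pm e_1,\dots,\pm e_d\}$. Its initial law is uniform, and

$$P((o,v)|s,a)=\frac{1+o\,(f(a)+\gamma\langle v,\nabla f(a)\rangle)}{4d}.\tag{4}$$

At state $(o,v)$ the reward is $(1+o)/2$ and the feature vector is $v$. The policy is $\mu_\theta(s)=\theta$.

**Lemma 2.** *In $\mathcal M(f)$ we have $J=\frac12+\frac\gamma2f$, $\Psi_\theta=I$, $-A_\theta=\mathbb E_{d_\theta}[\phi\phi^T]=I/d$, and $\nabla_aQ^{\mu_\theta}(s,a)=\frac\gamma2\nabla f(a)$. The chain is stationary after one step. Moreover, $\kappa=\bar\kappa=0$ and $\bar\kappa_\sigma\le\sigma\sqrt d\,\sup\|\nabla^2f\|$.*

### 4.2 LOWER BOUND RESULT

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\beta\in[1,\infty]$ and $\zeta>0$. There exist $d$ and $\epsilon_0>0$ with the following property. For every $\epsilon<\epsilon_0$ and every algorithm using at most*

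$$\epsilon^{-\frac32-\frac1{2\beta}+\zeta}$$

*samples, there is an instance $\mathcal M(f)$ in dimension $d$ on which $\mathbb E\|\nabla J(\hat\theta)\|^2\ge2\epsilon$. The instance has $\kappa=0$ and $\|\nabla^2f\|\le1$. It satisfies Assumptions 1–3 of order $\beta$ with $L=L_\mu=L_J=C_\phi=1$, $\lambda=1/d$, $C_0=2$ and $t_{\rm mix}=1/(1-\gamma)$.*

*For $\beta=\infty$ and each fixed $\sigma$, the instances also satisfy the assumptions of Corollary 3, with $\bar\kappa_\sigma^2=o(\epsilon)$.*

The proof is in Appendix D. By Lemma 2, these instances satisfy Assumptions 1–4 of Xiong et al. [2022] with constants independent of $\epsilon$. Therefore the exponents of Corollaries 1–3 cannot be improved, even by a bound with arbitrary dependence on the dimension and the problem constants.

## 5 CONCLUSION

The optimal sample complexity exponent of DPG with a linear critic is $3/2+1/(2\beta)$, where $\beta$ is the smoothness of the environment in the action. With a fixed level of Gaussian exploration in the critic it is $3/2$. As in earlier work, our guarantees concern stationarity up to a system error, which is small only when the features are suitable. We have not optimized the dependence on $d$ and $\lambda$. The dimension in Theorem 2 grows as $\zeta\to0$, so we do not determine the exact rate in each given dimension.

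# Supplementary Materials

## A PROOF OF LEMMA 1

### A.1 SUPPORTING LEMMAS

**Lemma 3.** *We have $\sigma/(5k^2)\le\sigma_j\le\sigma$ and $\bar c<2$. Every polynomial $\pi$ of degree at most $k$ satisfies $\sum_jc_j\pi(\sigma_j)=\pi(0)$.*

*Proof.* The last statement is Lagrange interpolation. The nodes increase from $\sigma_0=\sigma\tanh^2(1/(2k))\ge\sigma/(5k^2)$ to $\sigma_k=\sigma$, so $c_j$ has sign $(-1)^j$. Let $\pi(x)$ be the $k$-th Chebyshev polynomial evaluated at $\cosh(1/k)-(\cosh(1/k)+1)x/\sigma$. Then $\pi(\sigma_j)=(-1)^j$, and hence $\bar c=\pi(0)=\cosh1<2$. □

Put $\Lambda=L\sqrt{m+\beta}$, and consider linear operators on bounded measurable functions with the supremum norm. Call a family $Y(x)$, $x\ge0$, *regular* if $\|Y(x)\|\le1$ and there are operators $Y_j$ with

$$\|Y_j\|\le\Lambda^j,\qquad\Big\|Y(x)-\sum_{0\le j<\beta}x^jY_j\Big\|\le(\Lambda x)^\beta .$$

**Lemma 4.** *For a product of $n\le H$ regular families, there is an operator polynomial of degree less than $\beta$ that differs from the product by at most $4(H\Lambda x)^\beta$ whenever $0\le H\Lambda x\le1/4$.*

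*Proof.* The case $n=0$ is trivial. Let $y=\Lambda x$, and replace each factor by its polynomial part, whose norm is at most $1+y$. By telescoping, the product changes by at most $ny^\beta(1+y)^{n-1}\le2(Hy)^\beta$.

In the resulting polynomial, the coefficient of $x^j$ has norm at most $\binom{n+j-1}j\Lambda^j\le(H\Lambda)^j$. Deleting the terms with $j\ge\beta$ costs at most $\sum_{j\ge\beta}(Hy)^j\le2(Hy)^\beta$. □

**Lemma 5.** *If $\|\vartheta-\bar\theta\|\le\rho$, then $\mathbb E[(W_\vartheta-e)_+\mid j]\le\xi/2$ for every level $j$.*

*Proof.* Let $u_h=(\mu_\vartheta(s_h)-\mu_{\bar\theta}(s_h))/\sigma_j$. By Lemma 3 and (2), $\|u_h\|^2\le1/(Hp)$. Also,

$$W_\vartheta=\exp\sum_{h<H}\big(\langle z_h,u_h\rangle-\|u_h\|^2/2\big).$$

Given the past, the $p$-th power of the $h$-th factor has mean $\exp(p(p-1)\|u_h\|^2/2)\le\exp((p-1)/(2H))$. Thus $\mathbb E[W_\vartheta^p\mid j]\le e^{(p-1)/2}$. Since $(w-e)_+\le e^{1-p}w^p$ for $w\ge0$, the expectation in the lemma is at most $e^{-(p-1)/2}=\xi/2$. □

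### A.2 PROOF OF LEMMA 1

Give a triple the maximum of the norms of its components, so that $\|X_\vartheta\|\le G$. Fix a grid point $\vartheta$ in the ball. Let $Z(x)$ be the mean of $X_\vartheta$ when the actions are $\mu_\vartheta(s_h)+xz_h$.

**Step 1: Finite episodes.** Under $\mu_\vartheta$, the law of $s_{H-1}$ is within $\xi$ of $d_\vartheta$ in $\|\cdot\|_1$. Also $\gamma^H\le e^{-H/t_{\rm mix}}\le\xi$. Hence $\|Z(0)-(A_\vartheta,b_\vartheta,\Psi_\vartheta)\|\le G\xi$.

**Step 2: Extrapolation.** Define

$$(\mathcal T_xv)(s)=\mathbb E_z\int v(s')P(ds'|s,\mu_\vartheta(s)+xz),\qquad(\mathcal R_xv)(s)=v(s)\,\mathbb E_zr(s,\mu_\vartheta(s)+xz).$$

Both families are regular. Indeed, insert $u=xz$ in Assumption 3, average over $z$, and use $\mathbb E\|z\|^q\le(m+\beta)^{q/2}$ for $0\le q\le\beta$. The Taylor coefficients are linear in $v$, and they are measurable in $s$ because they are limits of finite differences. Multiplication by a fixed function bounded by $1$ preserves regularity.

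For unit vectors $u,u'$, write $\phi_u=u^T\phi_\vartheta$. Tested against these vectors, the three components of $Z(x)$ are

$$\gamma\,p_0\mathcal T_x^{H-1}(\phi_u\mathcal T_x\phi_{u'})-p_0\mathcal T_x^{H-1}(\phi_u\phi_{u'}),\qquad p_0\mathcal T_x^{H-1}\mathcal R_x\phi_u,\qquad(1-\gamma)\sum_{h<H}\gamma^hp_0\mathcal T_x^h(u^T\psi_\vartheta\psi_\vartheta^Tu').$$

By Lemma 4, each is within $4G(H\Lambda x)^\beta$ of a polynomial of degree less than $\beta$ for $x\in[0,\sigma]$. In particular, it equals that polynomial at $x=0$. Lemma 3 and (3) give

$$\Big\|\sum_jc_jZ(\sigma_j)-Z(0)\Big\|\le8G(H\Lambda\sigma)^\beta\le G\xi .$$

**Step 3: Truncation.** Without truncation of $W_\vartheta$, a change of measure shows that (1) has mean $\sum_jc_jZ(\sigma_j)$. By Lemma 5, truncation changes the mean by at most $\bar cG\xi/2\le G\xi$.

**Step 4: Concentration.** Take a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a matrix or vector is at most twice the largest absolute value obtained by testing it on the net. Each tested summand in (1) lies in $[-6G,6G]$. By Hoeffding's inequality, its average deviates from its mean by more than $G\xi/2$ with probability at most $2e^{-M\xi^2/288}$.

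There are at most $3\cdot81^d$ tests per grid point and at most $(1+\rho\sqrt d/\eta)^d$ grid points in the ball. By the choice of $M$, with probability at least $1-\delta/R$, the estimate (1) is within $G\xi$ of its mean at all these points.

**Step 5: Solving the TD equations.** On this event, the total error in the triple is at most $\Delta=4G\xi\le\lambda/2$. Omitting the subscript $\vartheta$, we have $\|\hat A^{-1}\|\le2/\lambda$, $\|w^*\|\le G/\lambda$ and $\|\hat\Psi\|\le2G$. The identity $\hat w-w^*=-\hat A^{-1}(\hat b-b+(\hat A-A)w^*)$ gives $\|\hat w-w^*\|\le4G\Delta/\lambda^2$. Therefore

$$\|\hat g-g\|\le2G\|\hat w-w^*\|+\Delta\|w^*\|\le9G^2\Delta/\lambda^2=\sqrt\epsilon/4 .\qquad\square$$

## B PROOF OF THEOREM 1 AND COROLLARIES 1–3

### B.1 SUPPORTING LEMMA

Write $\operatorname{avg}$ for the average over $0\le t<\tau$.

**Lemma 6.** *Whatever the directions $\hat g_t$ are, the updates and stopping rule of Algorithm 1 give, for every $c>0$,*

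$$\operatorname{avg}\|\nabla J(\theta_t)\|^2+\Big(\frac12-c\Big)\operatorname{avg}\|\hat g_t\|^2\le\operatorname{avg}\|\hat g_t-\nabla J(\theta_t)\|^2+\epsilon\max\Big\{\frac14,\frac1{9c}\Big\}.$$

*Moreover, at most $R$ buffers are drawn.*

*Proof.* Smoothness and $\alpha L_J=1/2$ yield

$$J(\theta_{t+1})-J(\theta_t)\ge\frac\alpha2\Big(\|\nabla J(\theta_t)\|^2+\frac12\|\hat g_t\|^2-\|\hat g_t-\nabla J(\theta_t)\|^2\Big).$$

Sum over $t$ and use $J\in[0,1]$. With $x=1/(\alpha\tau)$, it remains to bound $2x-c\operatorname{avg}\|\hat g_t\|^2$. If $\tau=T$, then $2x\le\epsilon/4$. Otherwise $\operatorname{avg}\|\hat g_t\|\ge3x/\sqrt\epsilon$, so the expression is at most $2x-9cx^2/\epsilon\le\epsilon/(9c)$.

Rounding moves a point by at most $\eta$. Between consecutive buffers, $\theta_t$ therefore travels at least $\rho-2\eta\ge\rho/2$. Every buffer is drawn before the path length reaches $3/\sqrt\epsilon$, which gives the bound $R$. □

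### B.2 PROOF OF THEOREM 1

The sample count follows from Lemma 6. Apply Lemma 1 to each buffer, conditionally on the history before it is drawn. With probability at least $1-\delta$, for all $t<\tau$,

$$\|\hat g_t-\nabla J(\theta_t)\|\le\sqrt\epsilon/4+\|g(\vartheta_t)-\nabla J(\vartheta_t)\|+L_J\eta\le\bar\kappa+\sqrt\epsilon/2.\tag{5}$$

On this event, Lemma 6 with $c=1/2$ bounds $\operatorname{avg}\|\nabla J(\theta_t)\|^2$ by $(\bar\kappa+\sqrt\epsilon/2)^2+\epsilon/4$.

A gradient step of size $1/L_J$ increases $J$ by at least $\|\nabla J\|^2/(2L_J)$, so $\|\nabla J\|^2\le2L_J$ everywhere. The failure event thus contributes at most $2L_J\delta=\epsilon/4$. We obtain

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le(\bar\kappa+\sqrt\epsilon/2)^2+\epsilon/2,$$

which implies both stated bounds. □

### B.3 PROOF OF COROLLARY 1

Take $k=\lceil\beta\rceil$ and the largest $\sigma$ allowed by (3). Then $H=\tilde{\mathcal O}(t_{\rm mix})$, $M=\tilde{\mathcal O}(d/\xi^2)$, and

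$$R=\tilde{\mathcal O}\big(\beta^2LL_\mu\sqrt{m+\beta}\,H^{3/2}\xi^{-1/\beta}\epsilon^{-1/2}\big).$$

Multiplying gives the first claim. For order $\infty$, apply it with the integer order $\beta=\lceil\log(1/\xi)\rceil$, for which $\xi^{-1/\beta}\le e$. □

### B.4 PROOF OF COROLLARY 2

It suffices to treat large $N$. Let $k=n=\lceil\log_2N\rceil$. Run Algorithm 1 for every pair $(\epsilon,\sigma)\in\{2^{-1},\dots,2^{-n}\}^2$ for which $RMH\le N/(2n^2)$. The parameters (2) involve neither $\beta$ nor $L$. From each run, keep as a candidate the point $\vartheta_t$ with the smallest $\|\hat g_t\|$.

Divide the remaining $N/2$ transitions equally among the candidates. At a candidate $\vartheta$, average $X_\vartheta$ over fresh noise-free episodes of $\mu_\vartheta$ of length $1+\lceil t_{\rm mix}\log(C_0N)\rceil$. By Steps 1, 4 and 5 of Appendix A.2, this estimates $g$ at all candidates to within $\tilde{\mathcal O}(N^{-1/2})$, with probability at least $1-1/N$. Return the candidate whose estimate has the smallest norm.

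By the calculation in Appendix B.3, one executed pair satisfies (3) and has $\epsilon=\tilde{\mathcal O}(N^{-2/(3+1/\beta)})$. If $\beta=\infty$, use the integer order $n$ in (3). For this run, Lemma 6 with $c=1/4$ and (5) give

$$\min_t\|\hat g_t\|^2\le4(\bar\kappa+\sqrt\epsilon/2)^2+2\epsilon$$

with probability at least $1-\delta$. On the same event its candidate has $\|g\|\le2\bar\kappa+3\sqrt\epsilon$. The returned point therefore satisfies $\|\nabla J\|\le3\bar\kappa+3\sqrt\epsilon+\tilde{\mathcal O}(N^{-1/2})$. Square this using $(3a+b)^2\le10a^2+10b^2$, and add the failure contribution $2L_J(\delta+1/N)$. □

### B.5 PROOF OF COROLLARY 3

Use the single noise level $\sigma$ with extrapolation weight $1$, episodes of $H+1$ actions, and $\rho=\sigma/(L_\mu\sqrt{(H+1)p})$. Include all $H+1$ actions in $W_\vartheta$. In the first two components of $X_\vartheta$, replace $\phi_\vartheta(s_h)$ by $\phi(s_h,a_h)$.

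Appendix A.2 now applies to the noisy TD equations with Step 2 omitted, so Assumption 3 is not needed. With probability at least $1-\delta$, every iteration satisfies $\|\Psi_{\vartheta_t}(\hat w(\vartheta_t)-w^*_{\vartheta_t,\sigma})\|\le\sqrt\epsilon/4$. Here $R=\tilde{\mathcal O}(\epsilon^{-1/2})$, so the buffers cost $\tilde{\mathcal O}(\epsilon^{-3/2})$ transitions.

At each iteration, also compute an estimate $\tilde\Psi_t$ from $\tilde{\mathcal O}(dG^2/\lambda_\Psi^2)$ fresh noise-free episodes of $\mu_{\vartheta_t}$. Choose their length $H'$ so that $G\gamma^{H'}\le\lambda_\Psi/10$. The argument of Step 4 gives $\|\tilde\Psi_t-\Psi_{\vartheta_t}\|\le\lambda_\Psi/5$ for all $t$, with probability at least $1-\delta$. These episodes cost $\tilde{\mathcal O}(1/\epsilon)$ transitions in total.

Use the direction $\hat g_t=\tilde\Psi_t\hat w(\vartheta_t)$. Since $\|\hat g_t\|\ge\frac45\lambda_\Psi\|\hat w(\vartheta_t)\|$, we have $\|\hat g_t-\Psi_{\vartheta_t}\hat w(\vartheta_t)\|\le\|\hat g_t\|/4$. Hence

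$$\|\hat g_t-\nabla J(\theta_t)\|^2\le2(\bar\kappa_\sigma+\sqrt\epsilon/2)^2+\|\hat g_t\|^2/8 .$$

Lemma 6 with $c=3/8$, together with the failure contribution $\epsilon/2$, gives $\mathbb E\|\nabla J(\hat\theta)\|^2\le4\bar\kappa_\sigma^2+2\epsilon$. Run the algorithm with $\epsilon/2$ in place of $\epsilon$. □

## C PROOF OF LEMMA 2

The kernel (4) does not depend on the current state. Under $\mu_\theta$, the states after time $0$ are therefore independent with law $d_\theta=P(\cdot|s,\theta)$. Under this law,

$$\mathbb Eo=f(\theta),\qquad\mathbb Ev=0,\qquad\mathbb Evv^T=I/d,\qquad\mathbb E[ov]=\gamma\nabla f(\theta)/d .$$

Thus $J=\frac12+\frac\gamma2f$, $A_\theta=-I/d$ and $b_\theta=\gamma\nabla f(\theta)/(2d)$. It follows that $w^*_\theta=\nabla J(\theta)$. Since $\psi_\theta=I$, we get $\Psi_\theta=I$ and $\kappa=\bar\kappa=0$.

An action affects only the next reward, so $Q^{\mu_\theta}(s,a)-\frac\gamma2f(a)$ does not depend on $a$. For the noisy policy, the same computation gives the TD matrix $-I/d$ and $w^*_{\theta,\sigma}=\frac\gamma2\mathbb E\nabla f(\theta+\sigma z)$. The bound on $\bar\kappa_\sigma$ follows from $\mathbb E\|z\|\le\sqrt d$. □

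## D PROOF OF THEOREM 2

### D.1 SUPPORTING LEMMAS

Notation introduced in this appendix is local to it. Fix integers $\ell\ge25$ and $q\ge1$. For a large integer $D$, put

$$K=D^\ell,\qquad B=8KD,\qquad\rho_i=B^i,\qquad S=B^{\ell+3},\qquad d=2(q+1).$$

Constants $C$ may depend on $\ell,q,\beta,\gamma$ and the order of a derivative, but not on $D$. All statements are for sufficiently large $D$.

Choose a smooth $\Sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Sigma'$ symmetric about $1/2$ and nondecreasing on $[0,1/2]$. Let $\chi(u)=\Sigma(2-u)$. Since $\Sigma(u)\le u\Sigma'(u)$ on $[0,1/2]$, symmetry gives

$$\min\{\chi,1-\chi\}\le|\chi'|.\tag{6}$$

A *bump* with height $a$, center $c$ and radius $\rho$ is the function $y\mapsto a\chi(\|y-c\|/\rho)$ on $\mathbb R^q$. Its *core* and *support* are the closed balls about $c$ of radii $\rho$ and $2\rho$.

**A moving list of bumps.** We define a list of bumps for each value of a real coordinate $t$, which we call time. The last bump is *active* and the others are *frozen*. The active height is always chosen so that the heights sum to

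$$a_{\rm tot}(t)=8\int_{-\infty}^t\Sigma(2u/S+2)\,du .$$

This function vanishes for $t\le-S$, has slope $8$ for $t\ge-S/2$, and is at most $32S$ for $t\le3S$. Before time $S$ there is one bump, with center $0$ and radius $\rho_{\ell+1}$.

Let $\omega_1,\omega_2,\dots$ be independent and uniform in the unit ball of $\mathbb R^q$. Each operation below has *level* $i$ and occupies an interval $[t_0,t_0+\rho_i)$. The changing quantity is interpolated by $\Sigma((t-t_0)/\rho_i)$.

- **Split$(i)$.** Freeze the active bump, which has radius $\rho_i$, and reduce its height by $\rho_i$. Append an active bump with the same center and radius, and hence with height $\rho_i$. Over the interval, shrink the new radius to $\rho_{i-1}$.
- **Absorb$(i)$.** Lower the height of the last frozen bump to $0$, and then delete it.
- **Move$(i)$.** Translate the active center by $D\rho_i\omega_j$, where this is the $j$-th Move overall.
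- **Grow$(i)$.** Increase the active radius from $\rho_{i-1}$ to $\rho_i$.

Define $\mathrm{Run}(0)=\mathrm{Move}(0)$ and, for $i\ge1$,

$$\mathrm{Run}(i)=\mathrm{Split}(i),\ \underbrace{\mathrm{Run}(i-1),\dots,\mathrm{Run}(i-1)}_{K\text{ times}},\ \mathrm{Absorb}(i),\ \mathrm{Move}(i),\ \mathrm{Grow}(i).$$

Starting at time $S$, perform $\mathrm{Split}(\ell+1)$ and then $\mathrm{Run}(\ell)$. Afterwards only the active height changes.

By induction, $\mathrm{Run}(i)$ lasts at most $5\rho_i$ and moves the active center along a path of length at most $2D\rho_i$. In particular, the schedule ends before time $2S$. Let $n$ be the total number of Moves. Exactly $K^\ell$ of them have level $0$, and the last has level $\ell$.

The *index* of the active bump is the number of Moves begun so far. A frozen bump keeps the index it had when frozen. Times, heights, radii and indices are deterministic. The center of a bump of index $j$ depends only on $\omega_1,\dots,\omega_j$.

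**Lemma 7.** *For $t\le3S$, the list has at most $\ell+2$ bumps, and the following hold.*

*(a) A bump of radius $\rho$ has $\rho\ge1$ and height in $[0,CB^3\rho]$. For $t\ge S$, the active height is at least the active radius. Absorb$(i)$ removes a height of at most $41B\rho_i$.*

*(b) The support of each bump lies in the core of every earlier bump. The only exception is the last pair during a Split, which is concentric.*

*(c) Fix $(t,y)$ and $j\ge1$. Given $\omega_1,\dots,\omega_{j-1}$, the probability that $y$ lies in the support of a bump of index greater than $j$ is at most $(\ell+2)(2/D)^q$.*

*(d) If the $j$-th Move has level $0$, every bump of index $j$ has radius $1$.*

*Proof.* There is at most one frozen bump for each level $1,\dots,\ell+1$.

(a) By induction, $\mathrm{Run}(i)$ starts with active radius $\rho_i$ and height at least $\rho_i$, leaves earlier bumps unchanged, and ends with the same radius and a larger height. During its own level-$i$ operations, the active height is at least $\rho_i$ and the radius is at most $\rho_i$. This proves the lower bounds.

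Consider a Split$(i+1)$ starting at $t_0$. Until the calls of $\mathrm{Run}(i)$ that follow it are finished, the bumps after the one it froze have total height $\rho_{i+1}+8(t-t_0)\le41\rho_{i+1}$. This bounds the height removed by Absorb$(i)$. It also bounds the ratio of height to radius by $41B^2$ for the bumps handled by operations of level $i\le\ell$. The remaining cases are the first bump, and the active bump during Split$(\ell+1)$ or after the schedule. These have height at most $32S$ and radius at least $\rho_\ell$.

(b) Consider the bump frozen by Split$(i)$. From the end of that Split until the bump is deleted, all later centers lie within $2KD\rho_{i-1}=\rho_i/4$ of its center. All later radii are at most $\rho_{i-1}\le\rho_i/8$. Their supports therefore lie in its core.

(c) The active radius increases only during a Grow, which directly follows a Move of the same level. So if the last completed Move has level $i$, the active radius is at most $\rho_i$. A frozen bump inherits this property from the time it was frozen.

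For a bump of index greater than $j$, that last completed Move has some number $j'\ge j$. Its center equals $D\rho_i\omega_{j'}$ plus terms independent of $\omega_{j'}$. Conditioning on all the other $\omega$'s, the center lies within $2\rho_i$ of $y$ with probability at most $(2/D)^q$. Sum over the list.

(d) The radius is $1$ during the Move itself. Afterwards the property proved in (c) applies. □

Let $V(t,y)$ be $\Sigma(3-t/S)$ times the sum of the bumps at time $t$. The sum is unchanged at the instant of a Split or a deletion, and all derivatives of $\Sigma$ vanish at $0$ and $1$. Thus $V$ is smooth. It satisfies $0\le V\le32S$ and is supported in $[-S,3S]\times\{\|y\|\le2\rho_{\ell+1}\}$.

**Lemma 8.** *Let $\Phi(t,y)=V(t,y)-(t^2+\|y\|^2)/(2S)$. If $\|\nabla\Phi(t,y)\|\le B^{-2}$, then $2S<t\le3S$ and $y$ lies in the support of the bump of index $n$.*

*Proof.* For $t\le-S/2$ we have $\partial_t\Phi\ge1/2$.

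Let $-S/2\le t<S$. If $\|y\|\le\rho_{\ell+1}$, then $\partial_t\Phi\ge7$. Otherwise both terms of $\nabla_y\Phi$ point toward the origin, so $\|\nabla_y\Phi\|\ge\|y\|/S>B^{-2}$.

Let $S\le t\le2S$, and suppose that $\|\nabla\Phi\|\le B^{-2}$. Put $\Gamma=\|\nabla_yV\|$. Since $\|y\|/S\le2B^{-2}$ on the support of $V$, we have $\Gamma\le3B^{-2}$. Write the active bump as $a\chi_*$, and let $\rho$ be its radius and $c$ its center. By Lemma 7(b), wherever $\nabla_y\chi_*\ne0$, the $y$-gradient of every other bump is zero or points in the same direction. Together with $a\ge\rho$ and (6), this gives

$$\Gamma\ge a\|\nabla_y\chi_*\|\ge\min\{\chi_*,1-\chi_*\}.$$

Let $\chi_{\rm f}$ be the profile of the last frozen bump, and let $u$ be the rate at which its height decreases. Then $u=0$ outside Absorb, while during Absorb $0\le u\le CB$ and $\chi_*\le\chi_{\rm f}\le1$. Differentiating from the right in $t$,

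$$\partial_t\Phi=8\chi_*-u(\chi_{\rm f}-\chi_*)+a\,\partial_t\chi_*-t/S,\qquad|a\,\partial_t\chi_*|\le(\|c'\|+2|\rho'|)\,a\|\nabla_y\chi_*\|\le CB\,\Gamma .$$

If $\chi_*\le\Gamma$, then $\partial_t\Phi\le-1+C/B$. If $1-\chi_*\le\Gamma$, then $\partial_t\Phi\ge6-C/B$. Both contradict $\|\nabla\Phi\|\le B^{-2}$.

Finally, let $t>2S$. If $t>3S$, or if $y$ is outside the active support, then $\partial_tV\le0$ and so $\partial_t\Phi\le-2$. □

**A bounded objective.** The function $\Phi$ is unbounded below, so it cannot be the return of our MDP. We instead place a copy of it at every critical point of a periodic function.

Fix a constant $E\ge4$ with $E/2-64\|\chi'\|_\infty/E\ge1$. Choose a smooth $U$ with $U(u+4E)=-U(u)$, with $U'(u)=-u$ on $[-E,E]$, and with $U'\le-E$ on $[E,3E]$. For $b\in4ES\,\mathbb Z^d$, consider the cube $\|x-b\|_\infty\le ES$. These cubes are disjoint. On each one, every term $S\,U(x_i/S)$ equals a constant plus or minus $(x_i-b_i)^2/(2S)$.

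At least $q+1$ of the $d$ terms have the same sign. Select $q+1$ such coordinates by a fixed rule, and let $\iota_b=1$ if their terms are concave and $\iota_b=-1$ otherwise. Split $x-b$ into the selected coordinates $x'=(t,y)$ and the remaining coordinates $x''$. Define

$$F(x)=S\sum_{i=1}^dU(x_i/S)+\sum_b\iota_b\,\chi\Big(\frac{2\|x''\|}{ES}\Big)V(x').$$

The term indexed by $b$ is supported in its cube. We say that $x$ *touches* a bump if $x$ lies in a cube, $t\le3S$, the bump is in the list at time $t$, and $y$ lies in its support.

**Lemma 9.** *The function $F$ is smooth, and the following hold.*

*(a) The term of $F$ contributed by a bump of radius $\rho$ has $j$-th derivative of norm at most $CB^{j+3}\rho^{1-j}$ for each $j\ge0$, with right derivatives in $t$ at the ends of operations. Also $|F|\le CS$, and $\|\nabla^jF\|\le CB^{j+3}$ for $j\ge1$.*

*(b) If $\|\nabla F(x)\|\le B^{-2}$, then $x$ touches a bump of index $n$.*

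*Proof.* (a) An operation that changes a bump lasts at least as long as its current radius $\rho$. By Lemma 7(a) and the definitions, the $j$-th time derivatives of its height, center and radius are at most $CB\rho^{1-j}$ for $j\ge1$. The chain rule then bounds the $j$-th derivative of its profile by $CB^j\rho^{-j}$. Its height is at most $CB^3\rho$, and both cutoffs vary on the scale $S\ge\rho$. The product rule proves the first claim. The other two follow by summing at most $\ell+2$ terms, each of height at most $32S$, and adding the periodic part.

(b) Outside the cubes, some partial derivative of $F$ has magnitude at least $E$. Inside a cube with $\|x''\|\ge ES/2$, we have $\|\nabla_{x''}F\|\ge E/2-64\|\chi'\|_\infty/E\ge1$. In the rest of the cube, $\nabla_{x'}F=\iota_b\nabla\Phi(x')$, and Lemma 8 applies. □

### D.2 PROOF OF THEOREM 2

**Step I: Scaling.** Let $f(a)=\varsigma hF(a/h)$ with $\varsigma=B^{-s}$, where $h$ and $s$ are chosen as follows.

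*Finite $\beta$.* Put $k=\lceil\beta\rceil$, $h=B^{-\ell/(\beta+1)}$ and $s=\ell\beta/(\beta+1)+k+5$. Lemma 9(a) gives

$$|f|\le C/B,\qquad\|\nabla^{j+1}f\|\le CB^{-1}h^{\beta-j}\quad(0\le j\le k).$$

We use the instance $\mathcal M(f)$. Its reward does not depend on the action. Each transition integral $\varphi$ in Assumption 3 has the form $u_0+u_1f+\langle u_2,\nabla f\rangle$ with $|u_1|,\|u_2\|\le1$. Since $h\le1$, we get $\|\nabla^j\varphi\|\le CB^{-1}h^{\beta-j}$ for $1\le j\le k$.

For $k=1$ this is the required Lipschitz bound. For $k\ge2$, the Taylor remainder is at most

$$CB^{-1}\min\{h^{\beta-k+1}\|u\|^{k-1},\ h^{\beta-k}\|u\|^k\}\le CB^{-1}\|u\|^\beta .$$

Thus Assumption 3 holds with $L=1$.

*Order $\infty$.* Put $h=B^8$ and $s=\ell+12$. Then $|f|,\|\nabla f\|\le C/B$ and $\|\nabla^2f\|\le C\varsigma B^{-3}$. We use the instance $\mathcal M(\bar f)$, where $\bar f(a)=\mathbb Ef(a+z)$ for a standard Gaussian $z$. The function $\bar f$ obeys the same bounds, and $\|\nabla\bar f-\nabla f\|\le C\varsigma B^{-3}$.

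Since (4) is affine in $f$, a transition of $\mathcal M(\bar f)$ at $a$ can be simulated by one transition of $\mathcal M(f)$ at $a+z$. In particular, each $\varphi$ is the Gaussian convolution of a function bounded by $1$. Its $j$-th derivative in a unit direction is at most $\mathbb E|\mathrm{He}_j(z_1)|\le\sqrt{j!}$, where $\mathrm{He}_j$ is the Hermite polynomial. So Assumption 3 of order $\infty$ holds with $L=1$.

In both cases, Lemma 2 gives Assumptions 1 and 2 with the stated constants. By Lemma 9(b),

$$\|\nabla J(\theta)\|\ge\gamma\varsigma B^{-2}/4\quad\text{unless }\theta/h\text{ touches a bump of index }n.\tag{7}$$

**Step II: The path is discovered slowly.** Every permitted sample can be simulated with at most one *query*, which chooses an action $a$ and observes a draw from (4) for $\mathcal M(f)$. We count the output $\hat\theta$ as one more query, and say that a query $a$ touches whatever $a/h$ touches.

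Let $N_0=\lfloor\varsigma^{-2}B^{-23}\rfloor$. Consider an algorithm using fewer than $K^\ell N_0$ samples, and pad its queries to form $K^\ell$ epochs of $N_0$ queries each. Let $j_1<\dots<j_{K^\ell}<n$ be the numbers of the level-$0$ Moves. Let $\mathcal E_i$ be the event that a query in epoch $i$ touches a bump of index greater than $j_i$.

The *$j$-truncated oracle* answers according to (4), after removing from both $f(a)$ and $\nabla f(a)$ the contributions of bumps of index greater than $j$. The termwise bounds in Lemma 9 and its proof keep both quantities below $1/4$ in norm. Hence this is a probability law whose masses are all at least $1/(8d)$. It depends only on $\omega_1,\dots,\omega_j$.

Let $\mathbb H$ be the joint law of $\omega$ and the interaction when each epoch $i$ uses the $j_i$-truncated oracle. The true interaction and $\mathbb H$ can be coupled to agree up to and including the first query that causes some $\mathcal E_i$. Therefore

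$$\mathbb P\Big(\bigcup_i\mathcal E_i\Big)=\mathbb H\Big(\bigcup_i\mathcal E_i\Big)\le\sum_i\mathbb H(\mathcal E_i).$$

Fix $i$ and stop the interaction after epoch $i$. Let $\mathbb H_i$ agree with $\mathbb H$ in earlier epochs and use the $(j_i-1)$-truncated oracle in epoch $i$. Under $\mathbb H_i$, given $\omega_1,\dots,\omega_{j_i-1}$, the queries are independent of the remaining $\omega$'s. Lemma 7(c) yields

$$\mathbb H_i(\mathcal E_i)\le N_0(\ell+2)(2/D)^q .$$

The two oracles for epoch $i$ differ only by bumps of index $j_i$, which have radius $1$ by Lemma 7(d). By Lemma 9(a), their numerators in (4) differ by at most $C\varsigma(hB^3+B^4)\le C\varsigma B^{11}$. For every $\omega$ and every query, the $\chi^2$-divergence between the two answers is thus at most $C\varsigma^2B^{22}\le1/N_0$.

Conditioning successively on the answers gives $\mathbb E_{\mathbb H_i}[(d\mathbb H/d\mathbb H_i)^2]\le(1+1/N_0)^{N_0}\le e$. By the Cauchy–Schwarz inequality, $\mathbb H(\mathcal E_i)\le\sqrt{e\,\mathbb H_i(\mathcal E_i)}$. Summing over the epochs,

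$$\mathbb P\Big(\bigcup_i\mathcal E_i\Big)\le K^\ell\sqrt{eN_0(\ell+2)(2/D)^q}.$$

Both $K^\ell$ and $N_0$ are bounded by powers of $D$ whose exponents depend only on $\ell$ and $\beta$. We fix $q=q(\ell,\beta)$ so that the right side tends to $0$ as $D\to\infty$.

For large $D$, the output therefore touches no bump of index $n$, with probability at least $1/2$. By (7) and averaging over $\omega$, some fixed instance satisfies

$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge2\epsilon_D,\qquad\epsilon_D:=\gamma^2B^{-2s-4}/64 .$$

**Step III: The exponent.** Given a small $\epsilon$, choose the largest $D$ with $\epsilon_D\ge\epsilon$. Consecutive values of $\epsilon_D$ have a bounded ratio, so $\epsilon\ge\epsilon_D/C\ge B^{-2s-5}$. Also $K^\ell=D^{\ell^2}\ge B^{\ell-1}$ for large $D$. Consequently,

$$K^\ell N_0>B^{\ell+2s-25}\ge\epsilon^{-(\ell+2s-25)/(2s+5)} .$$

As $\ell\to\infty$, the ratio $s/\ell$ tends to $\beta/(\beta+1)$, or to $1$ when $\beta=\infty$. The exponent therefore tends to $3/2+1/(2\beta)$. Choose $\ell$ so that it exceeds $3/2+1/(2\beta)-\zeta$. This fixes $q$ and $d$ independently of $\epsilon$.

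For $\beta=\infty$, Lemma 2 and its proof give the assumptions of Corollary 3, together with $\bar\kappa_\sigma\le C\sigma\varsigma B^{-3}=o(\sqrt\epsilon)$. □
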